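# The Logarithmic Price of Prewhitening Periodic Gaussian Noise with an Arbitrary Unknown Spectrum

Claude

*Autonomous unpublished manuscript*

SUMMARY

A signal is observed once in periodic stationary Gaussian noise. The noise spectrum is positive but otherwise arbitrary and unknown. We show that the gains of prewhitening remain available, at a logarithmic price. Error is measured by the prewhitened sum of squares with the contribution of each frequency capped; some cap is shown to be necessary. In this loss, one estimator satisfies an oracle inequality over any countable collection of linear models, for all signals and all spectra. In a periodic orthonormal wavelet basis, the least possible risk inflation relative to an oracle that knows the spectrum and the best subset of coefficients has exact order $\log^2 n$. For testing between two signals that differ at every frequency, in a moderate deviation regime, ignorance of the spectrum is asymptotically equivalent to multiplying the noise variance by $\frac14\log n$. For sufficiently sparse spike trains, under leverage and restricted eigenvalue conditions, a polynomial time algorithm attains the minimax order in ordinary squared error. The oracle inequality extends, with one further logarithmic factor, to tapered data from non-periodic stationary Gaussian noise with polynomially bounded condition number.

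*Keywords*: ADAPTIVE ESTIMATION; CORRELATED NOISE; GENERALIZED LEAST SQUARES; MINIMAX ESTIMATION; NEYMAN–SCOTT PROBLEM; ORACLE INEQUALITY; PREWHITENING; SPARSITY; WAVELETS

## 1. INTRODUCTION

### 1.1. *Prewhitening with a Known Covariance*

Suppose that we observe

$$Y_t=\theta_t+e_t,\qquad t=0,\dots,n-1,\tag{1}$$

where $e\sim N(0,\Gamma)$ is stationary. Johnstone and Silverman (1997) showed that thresholding the wavelet coefficients level by level comes within a factor $1+2\log n$ of an ideal keep-or-kill risk. Their upper bound involves the marginal variances $\sigma^2$ of the coefficients. Their lower bound involves instead the conditional variances $\tau^2$ of each coefficient given the others. When $\sigma^2/\tau^2$ is large, thresholding can discard most of the information in the data. They raised the comparison with prewhitening, for known $\Gamma$, as a question for further work.

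If $\Gamma$ is known, model selection can be carried out in the prewhitened norm $\|u\|_\Gamma^2=u^{\mathrm T}\Gamma^{-1}u$. The risk then comes within $O(\log n)$ of that of generalized least squares on the best subset of coefficients (Foster and George, 1994; Birgé and Massart, 2001). But much of the appeal of level-dependent thresholding is that it needs no model for the correlation. We ask whether prewhitening can also do without one.

### 1.2. *An Arbitrary Unknown Spectrum*

Except in Section 6 we take $\Gamma$ to be a positive definite circulant matrix, as in the main discussion of Johnstone and Silverman (1997). Its eigenvalues may vary erratically over any number of orders of magnitude. There are about $n/2$ of them, and none can be estimated consistently. We nevertheless obtain the following comparison.

| Problem | Spectrum known | Spectrum unknown |
|---|---|---|
| Risk inflation in a wavelet basis, in capped prewhitened loss (theorem 2) | $O(\log n)$ | $\asymp\log^2 n$ |
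| Error exponent for two broadband signals at moderate squared distance $\Delta$ (theorem 3) | $\sim\Delta/8$ | $\sim\Delta/(2\log n)$ |
| Squared error for $k\le n^{1/5}$ spikes, under the conditions of Section 5 (theorem 4) | $O(k\tau^2\log n)$ | $\asymp k\tau^2\log^2n$ |

The reason is that stationarity makes the noise at each frequency rotationally symmetric in the complex plane. The logarithm of the residual periodogram is the fundamental solution of Laplace's equation in the plane. Its expectation therefore responds to a small error $u$ by approximately $|u|^2/g$, where $g$ is the unknown variance at that frequency. It supplies the weights of generalized least squares without estimating them.

### 1.3. *Earlier Work*

Efficient regression with an estimated spectrum goes back to Hannan (1963), and Hidalgo and Robinson (2002) treated long memory. Kay (1999) proposed a periodogram-based detector of a known broadband signal. These analyses are asymptotic, with the spectral density held fixed. Hall and Jin (2010) showed how correlation helps in sparse detection. More recently, Caron Parte *et al.* (2026) calibrated penalties for unweighted least squares under unknown dependence. Han and Zhang (2026) studied co-ordinatewise empirical Bayes rules, and pointed out that such rules cannot recover the information in the correlations.

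In the frequency domain our model is of the type introduced by Neyman and Scott (1948). For estimating a common mean from scalar observations, unknown unequal variances can cost a power of $n$ (Chierichetti *et al.*, 2014). Compton and Schramm (2026) treated scalar regression with a random design.

The closest precedent is theorem 1.3 of Compton and Valiant (2024). They discovered that for a common mean *in two dimensions* the known variance rate, omitting the best observation, is attainable up to polylogarithmic factors. We go from a common mean to arbitrary fixed designs, model selection and misspecified models. We also determine the exact order of the price and, for testing, its constant, and we treat noise that no fixed basis diagonalizes.

### 1.4. *Outline of the Paper*

Section 2 defines the loss and the estimator. Section 3 gives the oracle inequality and a matching lower bound, and Section 4 gives the exact constant for testing. Section 5 deals with squared error and computation, and Section 6 with non-periodic noise. Section 7 contains some concluding remarks. All proofs are in Appendix A.

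## 2. LOSS FUNCTION AND ESTIMATOR

### 2.1. *Definitions and Notation*

Let $n\ge8$, $\omega_j=2\pi j/n$ and $N=\lfloor(n-1)/2\rfloor$. For $u\in\mathbb R^n$ put

$$\tilde u_j=n^{-1/2}\sum_t u_t\exp(-\mathrm i\omega_jt),\qquad g_j=E|\tilde e_j|^2 .$$

The $g_j=g_{n-j}$ are the eigenvalues of $\Gamma$, and $\|u\|_\Gamma^2=\sum_{j=0}^{n-1}|\tilde u_j|^2/g_j$. The variables $\tilde e_1,\dots,\tilde e_N$ are independent with laws $CN(0,g_j)$, where $CN(0,g)$ has density $(\pi g)^{-1}\exp(-|z|^2/g)$ on $\mathbb C$. The coefficients at $j=0$ and, for even $n$, at $j=n/2$ are real and independent of these.

We write $\|u\|$, $\|u\|_1$ and $\|u\|_0$ for the Euclidean norm, the $l_1$-norm and the number of non-zero entries. Except where stated, $c$ and $C$ are positive absolute constants that may change between occurrences.

### 2.2. *Capped Prewhitened Loss*

Put $\phi(t)=1-\exp(-t)$ and define

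$$D(u)=\sum_{j=0}^{n-1}\phi(|\tilde u_j|^2/g_j).\tag{2}$$

At a complex frequency the summand is the probability that $|\tilde u_j|$ exceeds $|\tilde e_j|$. We shall often use

$$t/(1+t)\le\phi(t)\le t\wedge1\le2t/(1+t).$$

In particular, if no frequency contributes more than a fraction $\lambda$ of $\|u\|_\Gamma^2$, then

$$\frac{\|u\|_\Gamma^2}{1+\lambda\|u\|_\Gamma^2}\le D(u)\le\|u\|_\Gamma^2.\tag{3}$$

Thus $D$ is the usual prewhitened loss, except that no single frequency can contribute more than 1. Without a cap, no denoising is possible even in a two-parameter model.

*Proposition 1.* Replace $\phi$ in equation (2) by any non-negative, increasing and unbounded function. Suppose that an estimator $f=f(Y)$ has bounded risk over all circulant $\Gamma$ and all $\theta$ supported on $\{0,1\}$. Then $\tilde f_j=\tilde Y_j$ almost everywhere, for $1\le j\le N$.

### 2.3. *The Estimator*

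Maximizing the likelihood over the $g_j$ leads to the criterion $\sum_j\log|\tilde Y_j-\tilde f_j|^2$, which equals $-\infty$ as soon as $f$ fits one frequency exactly. We remove the singularity by comparing candidates in pairs and smoothing at the scale on which they differ. Let

$$\ell_\rho(x)=\log(|x|^2+\rho^2),\qquad x\in\mathbb C .$$

For $f,f'\in\mathbb R^n$ put $\rho_j=|\tilde f_j-\tilde f'_j|$ and

$$T(f,f')=\sum_{j=1}^NT_j,\qquad T_j=\ell_{\rho_j}(\tilde Y_j-\tilde f_j')-\ell_{\rho_j}(\tilde Y_j-\tilde f_j),\tag{4}$$

with $T_j=0$ if $\rho_j=0$. Large values favour $f$, and $T(f',f)=-T(f,f')$.

Let $\{S_m\}$ be a countable collection of affine subspaces of $\mathbb R^n$, with dimensions $d_m\ge0$ and weights $L_m$ satisfying $\sum_m\exp(-L_m)\le1$. For $f\in\bigcup_m S_m$ define

$$\operatorname{pen}(f)=K\log n\,\min\{d_m\log n+L_m: f\in S_m\},\tag{5}$$

where $K$ is an absolute constant. Fix an enumerated countable set $\mathcal F\subset\bigcup_m S_m$ whose intersection with each $S_m$ is dense in $S_m$, and put

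$$\Upsilon(f)=\operatorname{pen}(f)+\sup_{f'\in\mathcal F}\{T(f',f)-\operatorname{pen}(f')\}.$$

The estimator $\hat\theta$ is the first member of $\mathcal F$ with $\Upsilon(\hat\theta)\le\inf_{\mathcal F}\Upsilon+1$. This way of combining pairwise comparisons is taken from the $\rho$-estimators of Baraud *et al.* (2017) and Baraud and Birgé (2018). Nothing in the construction depends on $\Gamma$, or even on its scale.

## 3. ORACLE INEQUALITIES

### 3.1. *Main Theorem*

*Theorem 1.* There are absolute constants $K$ and $C$ such that, for every $\theta\in\mathbb R^n$, every positive definite circulant $\Gamma$ and every $x>0$, with probability at least $1-\exp(-x)$,

$$D(\hat\theta-\theta)+\operatorname{pen}(\hat\theta)\le C\Big[\inf_{f\in\cup S_m}\{D(f-\theta)+\operatorname{pen}(f)\}+(1+x)\log n\Big].\tag{6}$$

*Remark 1.* No condition is placed on the models, and $\theta$ need not belong to any of them. The approximation error is not multiplied by a logarithm.

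*Remark 2.* Take a single correct linear model of dimension $d\ge1$, in which no frequency carries more than a fraction $\lambda$ of any $\|u\|_\Gamma^2$. If $\lambda d\log^2n\le c$, inequalities (3) and (6) give the uncapped bound $\|\hat\theta-\theta\|_\Gamma^2\le Cd\log^2n$ with probability at least $1-1/n$.

### 3.2. *Ideal Prewhitened Risk and a Lower Bound*

Let $\mathcal Wf$ denote the coefficients of $f$ in an orthonormal basis. Consider an oracle that supplies both $\Gamma$ and the best subset of coefficients, which are then fitted by generalized least squares. Its risk in the loss $\|\cdot\|_\Gamma^2$ is

$$R(\theta,\Gamma)=\min_f\{\|f-\theta\|_\Gamma^2+\|\mathcal Wf\|_0\}.$$

For white noise this is the ideal risk of Donoho and Johnstone (1994), divided by the noise variance. In general, unlike the diagonal projection bench-mark, it takes full advantage of the correlations.

Apply theorem 1 to the spans of all subsets of the basis, with $L_m=1+d_m\log n$. Integrating over $x$ gives

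$$E\,D(\hat\theta-\theta)\le C\log^2n\,\{1+R(\theta,\Gamma)\}\qquad\text{for all }\theta\text{ and }\Gamma.\tag{7}$$

The next result shows that the second logarithm is unavoidable.

*Theorem 2.* Let $n$ be even and sufficiently large. Suppose that the basis contains the $n/2$ even circular shifts of some vector, as do the standard basis and every periodic orthonormal wavelet basis. Then

$$c\log^2n\le\inf_{\check\theta}\,\sup_{\theta,\Gamma}\frac{E\,D(\check\theta-\theta)}{1+R(\theta,\Gamma)}\le C\log^2n,$$

where the infimum is over all estimators based on $Y$ alone and $\Gamma$ ranges over the positive definite circulant matrices.

## 4. THE EXACT PRICE IN TESTING

Consider testing between two given signals $\theta^0$ and $\theta^1$, and put $u=\theta^1-\theta^0$. When $\Gamma$ is known, the matched filter is minimax and both its error probabilities equal $\Phi(-\|u\|_\Gamma/2)$. For unknown $\Gamma$ let

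$$H(x)=1+\log(1+n/|x|^2),$$

and decide in favour of $\theta^1$ when

$$\Lambda=\prod_{1\le j\le N,\ \tilde u_j\ne0}\frac{H\{(\tilde Y_j-\tilde\theta^1_j)/\tilde u_j\}}{H\{(\tilde Y_j-\tilde\theta^0_j)/\tilde u_j\}}>1.\tag{8}$$

*Theorem 3.*

(a) For all $\theta^0$, $\theta^1$ and all positive definite circulant $\Gamma$, both error probabilities of test (8) are at most

$$3\exp\{-D(u)/(2\log n+8)\}.$$

(b) Suppose that $\tilde u_j\neq0$ for $1\le j\le N$, that $\Delta/\log n\to\infty$ and that $\log\Delta=o(\log n)$. Over the circulant matrices with $D(u)\ge\Delta$, the minimax error probability of tests that do not use $\Gamma$ is

$$\exp[-\{1+o(1)\}\Delta/(2\log n)].$$

For tests that may use $\Gamma$ it is $\exp[-\{1+o(1)\}\Delta/8]$.

The ratio of the two exponents is $\frac14\log n$.

*Remark 3.* If $H$ were positive and superharmonic, $\Lambda$ would have mean at most 1 under $\theta^0$ for every spectrum. In the plane the only such functions are constants, a fact which also underlies the absence of the Stein effect in two dimensions (Brown, 1971; Stein, 1981). Our $H$ is superharmonic up to an error of $1/n$. The least favourable noise density in Section A.3 is essentially the square of the same truncated logarithm, a function familiar from Moser (1971).

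## 5. SPARSE SIGNALS IN SQUARED ERROR

### 5.1. *Conditions on the Spectrum*

Now suppose that $\|\theta\|_0\le k$, where $k\ge1$. This also covers a single level of a periodic wavelet transform, because the noise within a level is again periodic and stationary. Put

$$\sigma^2=\operatorname{var}(e_t)=n^{-1}\sum_j g_j,\qquad \tau^2=\operatorname{var}(e_t\mid e_{t'},\,t'\ne t)=\Big(n^{-1}\sum_j g_j^{-1}\Big)^{-1}.$$

Let $\mathcal G(s,M,\kappa)$ be the class of circulant matrices for which

$$\min_jg_j\ge\tau^2/M,\tag{9}$$

$$\|u\|_\Gamma^2\ge\kappa\|u\|^2/\tau^2\qquad\text{whenever }\|u\|_1^2\le s\|u\|^2.\tag{10}$$

Condition (9) says that no frequency carries more than a fraction $M/n$ of the information about a spike. Condition (10) is a restricted eigenvalue condition of the kind used when $\Gamma$ is known (Bickel *et al.*, 2009). Necessarily $M\ge1$ and, if $s\ge1$, $\kappa\le1$. Neither condition requires the spectrum to be smooth or bounded above.

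### 5.2. *An Algorithm*

The inputs are $k$, a bound $r_0\ge\|\theta\|$ and a number of stages $J\ge 1\vee\log_2(r_0/\tau)$. Very crude values of $r_0$ and $J$ suffice. Start from $f^{(0)}=0$. At stage $i=0,\dots,J-1$ put $r=2^{-i}r_0$, $\rho=r\sqrt{8k/n}$ and

$$\mathcal L(f)=\sum_{j=1}^N\ell_\rho(\tilde Y_j-\tilde f_j),\qquad \mathcal C=f^{(i)}+\operatorname{conv}\{v:\|v\|_0\le2k,\ \|v\|\le r\}.$$

Beginning with $f=f^{(i)}$, repeat the following steps.

(a) Find $f'\in\mathcal C$ that maximizes $\langle\nabla\mathcal L(f),f-f'\rangle$.

(b) If the maximum exceeds 1, replace $f$ by $f+(2k/n)(f'-f)$. Otherwise end the stage, and form $f^{(i+1)}$ by keeping the $k$ numerically largest entries of $f$.

Step (a) needs two fast Fourier transforms and the selection of the $2k$ numerically largest entries of the gradient. The inner loop is the Frank–Wolfe method for a non-convex objective (Lacoste-Julien, 2016). Restarting on shrinking sets is a device used in sparse estimation by Agarwal *et al.* (2012).

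### 5.3. *Minimax Order*

*Theorem 4.*

(a) Suppose that $\|\theta\|_0\le k$ and $\Gamma\in\mathcal G(s,M,\kappa)$, where $s\ge128k$ and $kM\log n\le c\kappa\sqrt n$. The algorithm uses $O(Jn^3\log n)$ arithmetic operations and, with probability at least $1-Jn^{-2}$,

$$\|f^{(J)}-\theta\|^2\le C\kappa^{-2}k\tau^2\log^2n.$$

(b) Let $k\le n^{1/5}$ and $\mathcal G=\mathcal G(n^{1/4},n^{1/4},\frac12)$, so that part (a) applies for large $n$. For all sufficiently large $n$, every estimator based on $Y$ satisfies

$$\sup_{\|\theta\|_0\le k,\ \Gamma\in\mathcal G}P\big(\|\check\theta-\theta\|^2\ge ck\tau^2\log^2n\big)\ge\tfrac12 .$$

This remains true if $\|\theta\|$ is known and $\tau^2$ is known within a factor of 2.

*Remark 4.* With $\Gamma\in\mathcal G$ known, prewhitened least squares over the $k$-sparse vectors has squared error $O(k\tau^2\log n)$, by condition (10). By contrast, the mean-squared error of a co-ordinatewise rule depends only on the marginal distributions, so its maximum is at least $k\sigma^2$. The ratio $\sigma^2/\tau^2$ is unbounded on $\mathcal G$. For example, $\mathcal G$ contains white noise plus interference of arbitrary strength at any $n^{3/4}/4$ of the frequencies.

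## 6. NON-PERIODIC NOISE

For a very irregular spectrum periodicity is not a harmless simplification, because power leaks between frequencies. In this section $e$ is a stretch of any stationary Gaussian sequence with variance $\sigma^2$. Its spectral measure may have atoms and singular parts. We assume only that, for a known constant $A\ge0$,

$$\Gamma\ge n^{-A}\sigma^2I.\tag{11}$$

Fix $0<\delta\le\frac14$, and put

$$q=\lceil(A+5)\log n\rceil,\qquad l=\lfloor\delta n/q\rfloor,\qquad B=\lceil \mathrm{e}n/l\rceil\asymp\log n .$$

Let the taper $w$ be the convolution of the indicator of $\{0,\dots,n-1-q(l-1)\}$ with $q$ copies of the uniform distribution on $\{0,\dots,l-1\}$. Then $0\le w_t\le1$, and $w_t=1$ except for at most $\delta n$ points at each end of the record.

Redefine $\tilde u_j=n^{-1/2}\sum_tw_tu_t\exp(-\mathrm i\omega_jt)$, and define $g_j$ and $D$ accordingly. Thus $g_j$ is the expected tapered periodogram. In constructing $\hat\theta$, restrict the sum (4) to $B\le j\le n/2-B$ and use the penalty $B\operatorname{pen}(f)$.

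*Theorem 5.* Under condition (11), the following statements hold for $n\ge n_0$, where $n_0$, $c$ and $C$ depend only on $A$ and $\delta$.

(a) For every $\theta$, with probability at least $1-1/n$,

$$D(\hat\theta-\theta)\le C\Big[\inf_{f\in\cup S_m}\{D(f-\theta)+\operatorname{pen}(f)\log n\}+\log^3n\Big].$$

(b) Let $I$ be an interval of at most $cn/\log^2n$ points on which $w=1$, and let $\Gamma_I$ be the covariance matrix of the noise on $I$. For every $u$ supported on $I$,

$$\sum_{j=0}^{n-1}|\tilde u_j|^2/g_j\ge\tfrac1{72}\,u_I^{\mathrm T}\Gamma_I^{-1}u_I .$$

Part (b) shows that the norm being capped is still a prewhitened norm. It retains a fixed fraction of all that generalized least squares could extract from a window of length $cn/\log^2n$.

## 7. CONCLUDING REMARKS

The loss $D$ says little about errors that are concentrated on a few frequencies, such as errors in a very smooth trend. A single record cannot distinguish such components from lines in the noise spectrum. The results are therefore informative for broadband features, such as spikes and fine scale wavelet coefficients, and we make no claim about rates over smoothness classes.

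The general estimator of Section 2.3 is not computationally feasible, and no attempt has been made to optimize $K$. We do not know whether the additional logarithm in theorem 5 is necessary, or whether theorem 4 extends beyond sparsity of order $\sqrt n$.

## APPENDIX A: PROOFS

### A.1. *Proof of Proposition 1*

Fix $1\le j\le N$. Let $\theta_0$ and $\theta_1$ be independent $N(0,1)$ variables. Put $g_j=g_{n-j}=\epsilon$ and let all other eigenvalues be 1. The map $(\theta_0,\theta_1)\mapsto\tilde\theta_j$ is onto $\mathbb C$. Hence, as $\epsilon\to0$, the marginal law of $Y$ converges in total variation to a non-singular Gaussian law.

Bounded risk and Markov's inequality imply that $\tilde f_j-\tilde\theta_j\to0$ in probability. Also $\tilde Y_j-\tilde\theta_j\to0$ in probability. So $\tilde f_j=\tilde Y_j$ almost surely under the limiting law. □

### A.2. *Proof of Theorem 1*

#### A.2.1. *A single frequency*

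Identify $\mathbb C$ with $\mathbb R^2$. Differentiation gives

$$|\nabla\ell_\rho(x)|\le\rho^{-1}\wedge2(|x|^2+\rho^2)^{-1/2},\qquad\|\nabla^2\ell_\rho(x)\|_{\mathrm{op}}\le2(|x|^2+\rho^2)^{-1},\tag{12}$$

where $\nabla^2$ denotes the Hessian. In particular, $|x|^2+\rho^2$ changes by a factor of at most $\mathrm e$ when $x$ moves by at most $\rho$.

*Lemma 1.* Let $z\sim CN(0,g)$, and write $\Psi(|u|)=E\,\ell_\rho(z-u)$. Then $\Psi'(r)=2G(r)/r$, where $G$ is increasing, $0\le G(r)\le r^2/g$ and

$$G(r)\ge r^2/\{25(g+\rho^2)\}\qquad\text{for }r\le\rho.\tag{13}$$

Moreover, for every $u\in\mathbb C$,

$$E\,\frac{\rho^2}{|z-u|^2+\rho^2}\le C\log n\,\{\phi(\rho^2/g)+1/n\}.\tag{14}$$

*Proof.* The Laplacian of $\ell_\rho$ is $4\pi$ times the probability density $\rho^2/\{\pi(|x|^2+\rho^2)^2\}$. Let $\zeta$ have this density, independently of $z$. The divergence theorem gives the formula for $\Psi'$, with $G(r)=P(|z+\zeta|\le r)$. The density of $z+\zeta$ is everywhere at most $1/(\pi g)$. On the disc of radius $\rho$ it is at least $P(|z|\le\rho)/(25\pi\rho^2)$, and $P(|z|\le\rho)=\phi(\rho^2/g)\ge\rho^2/(g+\rho^2)$. This proves the bounds on $G$.

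By Anderson's inequality, the left-hand side of inequality (14) is largest at $u=0$. With $t=\rho^2/g$, it then equals

$$\int_0^\infty\frac{t}{s+t}\exp(-s)\,\mathrm ds\le1\wedge\{t\log(1+1/t)+t\}.$$

This gives the result for $t\ge1/n$. The case $t<1/n$ follows by monotonicity in $t$. □

*Lemma 2.* Put $\phi_j=\phi(|\tilde f_j-\tilde\theta_j|^2/g_j)$, and define $\phi'_j$ similarly from $f'$. Then $|T_j|\le1$ and

$$ET_j\ge\phi_j'/450-3\phi_j,\qquad ET_j^2\le C\log n\,(\phi_j+\phi_j'+1/n).$$

*Proof.* Write $a=|\tilde f_j-\tilde\theta_j|$, $b=|\tilde f'_j-\tilde\theta_j|$, $\rho=\rho_j$ and $g=g_j$. The case $\rho=0$ is immediate. Otherwise inequalities (12) give $|T_j|\le1$ and

$$T_j^2\le4\mathrm e\rho^2/(|\tilde Y_j-\tilde f_j|^2+\rho^2).$$

Since $\rho\le a+b$, we have $\phi(\rho^2/g)\le2\phi_j+2\phi_j'$. The second-moment bound now follows from inequality (14).

By lemma 1, $ET_j=\int_a^b2G(r)r^{-1}\mathrm dr$. If $b<2a$, then $ET_j\ge-(1\wedge a^2/g)\ge-2\phi_j$ and $\phi'_j\le4\phi_j$, which suffices. If $b\ge2a$, then $b/2\le\rho\le3b/2$, and inequality (13) gives

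$$ET_j\ge G(b/2)\ge b^2/(100g+225b^2)\ge\phi'_j/450.\qquad\square$$

#### A.2.2. *Uniformity over a model*

The next argument uses the offset form of symmetrization (Liang *et al.*, 2015). We also use the fact that $m\ge d\ge1$ quadratic polynomials in $d$ real variables take at most $(Cm/d)^d$ sign patterns in $\{-,0,+\}^m$ (Warren, 1968; Pollack and Roy, 1993).

*Lemma 3.* Fix $f$, an affine subspace $S$ of dimension $d$ and $0<\eta\le1$. With probability at least $1-\exp(-x)$, simultaneously for $f'\in S\cap\mathcal F$,

$$\sum_j(ET_j-T_j)\le4\eta\sum_jET_j^2+C(d\log n+x+1)/\eta.$$

The sums may be taken over any fixed subset of $\{1,\dots,N\}$.

*Proof.* Let $R_j$ stand either for $T_j$ or for $-T_j^2$, and put

$$Z=\sup_{f'}\sum_j\{ER_j-R_j-\eta(R_j^2+ER_j^2)\}.$$

Let $R_j^*$ be computed from an independent copy of the data, and let the $\epsilon_j$ be independent random signs. By Jensen's inequality and symmetry,

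$$E\exp(\eta Z)\le E\sup_{f'}\exp\Big[\sum_j\{\eta\epsilon_j(R_j^*-R_j)-\eta^2(R_j^2+R_j^{*2})\}\Big].\tag{15}$$

Condition on both samples. Each $T_j$ has the form $\log(Q_1/Q_2)$, where $Q_1$ and $Q_2$ are quadratic polynomials in $f'\in S$. Classify the $f'$ by the signs of $Q_1-\exp(i/n)Q_2$, for all integers $|i|\le n$, all $j$ and both samples. The case $Q_1=Q_2=0$, in which $T_j=0$, is recognized by all these signs being 0. There are at most $(Cn^2)^d$ classes. Within a class each $R_j$ and $R_j^*$ varies by at most $2/n$, so the exponent in inequality (15) varies by at most $C$.

For one representative of a class, the expectation over the signs is at most 1, because $\cosh y\le\exp(y^2/2)$. Hence $E\exp(\eta Z)\le C(Cn^2)^d$. So $Z\le C(d\log n+x+1)/\eta$ except with probability $\frac12\exp(-x)$.

Taking $R_j=-T_j^2$ and $\eta=\frac12$, and using $T_j^4\le T_j^2$, we obtain

$$\sum_jT_j^2\le3\sum_jET_j^2+C(d\log n+x+1).$$

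Substitute this into the bound for $R_j=T_j$. □

#### A.2.3. *Completion of the proof*

Fix $f\in\mathcal F$. Apply lemma 3 to every $S_m$, with $x+L_m$ in place of $x$. Take $\eta=c/\log n$, with $c$ so small that lemma 2 gives $4\eta ET_j^2\le(\phi_j+\phi'_j+1/n)/900$. If $K$ is sufficiently large then, with probability at least $1-\exp(-x)$, for all $f'\in\mathcal F$,

$$\sum_jT_j\ge\tfrac1{900}\sum_j\phi'_j-4\sum_j\phi_j-\tfrac12\operatorname{pen}(f')-C(1+x)\log n.\tag{16}$$

The real frequencies contribute at most 2 to $D$. So on this event

$$T(f,f')\ge cD(f'-\theta)-\tfrac12\operatorname{pen}(f')-\mathcal E,\qquad\mathcal E=2D(f-\theta)+C(1+x)\log n.$$

By antisymmetry, $\Upsilon(f)\le\operatorname{pen}(f)+\mathcal E$. On the other hand,

$$\Upsilon(\hat\theta)\ge\operatorname{pen}(\hat\theta)+T(f,\hat\theta)-\operatorname{pen}(f)\ge cD(\hat\theta-\theta)+\tfrac12\operatorname{pen}(\hat\theta)-\operatorname{pen}(f)-\mathcal E.$$

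Now use $\Upsilon(\hat\theta)\le\Upsilon(f)+1$. Since $D$ is continuous and $\mathcal F\cap S_m$ is dense in $S_m$, we may choose $f$ in advance to come within 1 of the infimum in inequality (6). □

### A.3. *A Least Favourable Random Spectrum*

All three lower bounds use one construction. For $M\ge2$ and $s>-1$ define

$$h(s)=\log\frac{s+M}{s+1},\qquad Z_M=\int_0^\infty h(s)^2\,\mathrm ds,\qquad p(s)=h(s)^2/Z_M,\qquad\mu=p(0).$$

The substitution $y=(s+1)/(M-1)$ turns $h$ into $\log(1+1/y)$ and shows that $Z_M\asymp M$. Hence $\mu\asymp M^{-1}\log^2M$. For fixed $s$, $p(s)\sim\mu$ as $M\to\infty$.

*Lemma 4.* There is a positive random variable $\xi$ with $E\{\xi\exp(-s\xi)\}=p(s)$ for all $s>-1$. Given $\xi$, let $z\sim CN(0,1/\xi)$, and let $P_u$ be the unconditional law of $z+u$. Then $z$ has density $p(|z|^2)/\pi$, the logarithm of this density is 2-Lipschitz, and

$$\mathrm{KL}(P_u,P_{u'})\le4\mu|u-u'|^2/\log M\qquad\text{for all }u,u'\in\mathbb C.\tag{17}$$

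If $\xi$ were observed, the Kullback–Leibler divergence would be $\mu|u-u'|^2$. Concealing the variance thus reduces it by a factor of at least $\frac14\log M$.

*Proof.* The function $h$ is the Laplace transform of $\{\exp(-x)-\exp(-Mx)\}/x>0$. Therefore $p$ is the Laplace transform of a positive function $\nu$, and $\int_0^\infty\nu(x)x^{-1}\mathrm dx=\int_0^\infty p=1$. Let $\xi$ have density $\nu(x)/x$. The formula for the density of $z$ follows.

Since $h(s)\ge(M-1)/(s+M)$, we have $|h'|/h\le1/(s+1)$. With $s=|x|^2$, the gradient of $\log p(|x|^2)$ therefore has length at most $4\sqrt s/(s+1)\le2$.

The Laplacian of $-\log h(|x|^2)$ is

$$\frac4h\Big\{\frac1{(s+1)^2}-\frac M{(s+M)^2}\Big\}+\frac{4sh'^2}{h^2}\ \le\ v(s):=\frac4{(s+1)^2h}+\frac{4(s+1)h'^2}{h^2}.$$

The two terms of $v$ are constant multiples of the reciprocals of $y^2h$ and $y(1+y)^2h^2$. Both of these increase with $y$, as is seen by logarithmic differentiation and the inequality $\log(1+1/y)\ge2/(1+2y)$. So $v$ is decreasing, and Anderson's inequality gives $E\,v(|z-u|^2)\le E\,v(|z|^2)$.

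The first two derivatives of $\log h(|x|^2)$ are bounded, so we may differentiate under the expectation. The Laplacian of $u\mapsto\mathrm{KL}(P_0,P_u)$ is then at most

$$2E\,v(|z|^2)=\frac8{Z_M}\int_0^\infty\Big\{\frac h{(s+1)^2}+(s+1)h'^2\Big\}\mathrm ds\le\frac{16\log M}{Z_M}=\frac{16\mu}{\log M}.$$

Here we have used $h\le\log M$, $(s+1)|h'|\le1$ and $\int_0^\infty|h'|=\log M$. The divergence is a radial function of $u$ that vanishes at 0, so it is at most $|u|^2/4$ times this bound. □

### A.4. *Proof of Theorem 2*

The upper bound is inequality (7). For the lower bound, let $\psi$ be the vector whose even shifts belong to the basis, and put $\mathcal J=\{1\le j\le N:\tilde\psi_j\ne0\}$. Orthonormality gives $|\tilde\psi_j|^2+|\tilde\psi_{j+n/2}|^2=2/n$. Hence, for $0<t<n/2$, Parseval's identity yields

$$\sum_{j\in\mathcal J}|1-\exp(2\mathrm i\omega_jt)|^2\ge\frac n2\sum_{j=1}^N|\tilde\psi_j|^2|1-\exp(2\mathrm i\omega_jt)|^2=\frac n2.\tag{18}$$

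Let $\theta$ be $\psi$ shifted by $2t$, with $t$ uniform on $\{0,\dots,n/2-1\}$, so that $R(\theta,\Gamma)\le1$. For $j\in\mathcal J$ put $g_j=g_{n-j}=|\tilde\psi_j|^2/\xi_j$, where the $\xi_j$ are independent copies of $\xi$ with $M=C_0n$. Set the other eigenvalues to 1. The only informative observations are

$$X_j=\tilde Y_j/\tilde\psi_j=a_j+z_j,\qquad a_j=\exp(-2\mathrm i\omega_jt),\qquad j\in\mathcal J.$$

By inequality (17), the mutual information between $t$ and $Y$ is at most $4N\mu/\log M$. For a sufficiently large absolute constant $C_0$ and large $n$, this is at most $\frac14\log(n/2)$. Note that $n\mu\asymp\log^2n$. Let $t'$ be a conditionally independent draw from the posterior distribution of $t$, with corresponding values $a_j'$. Fano's inequality gives $P(t'\ne t)\ge\frac23$ for large $n$.

Define

$$b(s)=E\{\phi(\xi)\mid|z|^2=s\}=1-p(s+1)/p(s).$$

This function is decreasing, because Laplace transforms are log-convex. The weights $b_j=b\{(|X_j|+1)^2\}$ depend only on the data, and

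$$b\{(|z_j|+2)^2\}\le b_j\le b(|z_j|^2).$$

Let $f$ be any estimator and put $\check a_j=\tilde f_j/\tilde\psi_j$. Use the inequality $\phi(\xi y)\ge(y\wedge1)\phi(\xi)$ and condition on $(Y,t)$. Then use the fact that $(Y,t')$ has the same law as $(Y,t)$. This gives

$$E\,D(f-\theta)\ge E\sum_{\mathcal J}b_j(|\check a_j-a_j|^2\wedge1)\ge\tfrac1{16}E\sum_{\mathcal J}b_j|a_j-a'_j|^2.\tag{19}$$

The substitution $s'=(\sqrt s+2)^2$, whose derivative is at most 3 for $s\ge1$, shows that for large $n$

$$E\,b\{(|z|+2)^2\}\ge\tfrac13\int_9^\infty\{p(s')-p(s'+1)\}\,\mathrm ds'\ge p(10)/3\ge\mu/4.$$

By inequality (18) and Chernoff's bound, except with probability $n\exp(-cn\mu)=o(1)$,

$$\sum_{\mathcal J}b\{(|z_j|+2)^2\}\,|1-\exp(2\mathrm i\omega_jt'')|^2\ge n\mu/16\qquad\text{for all }0<t''<n/2 .$$

So the last sum in expression (19) is at least $n\mu/16$ with probability at least $\frac12$. The Bayes risk is therefore at least $c\log^2n$. □

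### A.5. *Proof of Theorem 3*

#### A.5.1. *Upper bound*

By symmetry it is enough to work under $\theta^0$. The factors of $\Lambda$ are independent and have the form $H(x-1)/H(x)$, with $x\sim CN(0,1/t_j)$ and $t_j=|\tilde u_j|^2/g_j$.

Over the circle $|x|=r$, the mean of $\log|x-1|^2$ is $\log(r^2\vee1)$. By concavity, the mean of $\log(|x-1|^2+n)$ is at most $\log(r^2+n)+1/n$. With $V=\max\{0,\log(1/|x|^2)\}$, it follows that

$$E\{H(x-1)\mid|x|\}\le H(x)+1/n-V.$$

Put $a=1+\log(n+1)$. We have $H\ge1$ everywhere, and $H(x)\le a+V$ when $|x|\le1$. The event $|x|\le1$ has probability $\phi(t_j)$. Given this event, $V$ is stochastically larger than a standard exponential variable $U$, because $|x|^2$ has a decreasing density. By the Cauchy–Schwarz inequality,

$$E\{U/(a+U)\}\ge(EU)^2/E\{U(a+U)\}=1/(a+2).$$

Each factor of $\Lambda$ thus has mean at most $1+1/n-\phi(t_j)/(\log n+4)$. Since $\sum_1^N\phi(t_j)\ge D(u)/2-1$, Markov's inequality proves part (a).

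#### A.5.2. *Lower bound*

Here and in Section A.6.2 only finitely many signals are involved. We give the real Fourier coefficients a variance of at least $n$, so large that their laws under these signals differ by at most $\exp(-n)$ in total variation. Up to this negligible error they act as an independent randomization, and we ignore them.

Fix $\epsilon>0$ and choose $M$ so that $2N\mu=(1+2\epsilon)\Delta$. Then $\log M\sim\log n$. Put $g_j=|\tilde u_j|^2/\xi_j$, with independent $\xi_j$ from lemma 4. We have $D(u)\ge2\sum_1^N\phi(\xi_j)$ and $E\phi(\xi)=\int_0^1p\sim\mu$. By Chernoff's bound, there is a $c_\epsilon>0$ such that, for large $n$,

$$P\{D(u)<\Delta\}\le\exp(-c_\epsilon\Delta).\tag{20}$$

Under $\theta^i$, the variables $(\tilde Y_j-\tilde\theta_j^0)/\tilde u_j$ have joint law $P_i^N$. Let $Q=P_{1/2}^N$ and $\Lambda_i=\log(\mathrm dQ/\mathrm dP_i^N)$. By lemma 4, under $Q$ the variable $\Lambda_i$ is a sum of independent terms bounded by 1, and its mean is at most

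$$I_n=N\mu/\log M\sim(1+2\epsilon)\Delta/(2\log n)\to\infty.$$

The inequality $y^2\le3\{\exp(-y)-1+y\}$ for $|y|\le1$ shows that its variance is at most $3I_n$. Hence $Q\{\Lambda_i>(1+\epsilon)I_n\}\to0$.

Any test rejects one of the $\theta^i$ with $Q$-probability at least $\frac12$. For large $n$ it therefore rejects that hypothesis with $P_i^N$-probability at least $\frac14\exp\{-(1+\epsilon)I_n\}$. The probability in inequality (20) is negligible in comparison. Letting $\epsilon\to0$ gives the lower bound, and part (a) gives the matching upper bound.

For known $\Gamma$, note that $\|u\|_\Gamma^2\ge\Delta$ on the class. Asymptotic equality holds when $t_1,\dots,t_N$ are equal, the real frequencies have large variance and $D(u)=\Delta$. The last assertion follows from the error probability of the matched filter. □

### A.6. *Proof of Theorem 4*

#### A.6.1. *Upper bound*

Consider one stage. Any difference $u$ of two points of $\mathcal C$ satisfies $\|u\|\le2r$ and $\|u\|_1\le\rho\sqrt n$, and hence $|\tilde u_j|\le\rho$. By inequalities (12), $\mathcal L$ varies by at most $n/2$ on $\mathcal C$, and its Hessian is at most $\rho^{-2}I$. Each update therefore reduces $\mathcal L$ by at least

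$$2k/n-(2k/n)^2\,2r^2/\rho^2=k/n.$$

So a stage has at most $n^2/(2k)$ updates, which proves the bound on the cost.

Put $y=\rho^2/\tau^2$. For $\|u\|_1\le\rho\sqrt n$ let

$$S(u)=\langle\nabla\mathcal L(\theta+u),u\rangle=\sum_{j=1}^NS_j,\qquad S_j=\langle\nabla\ell_\rho(\tilde u_j-\tilde e_j),\tilde u_j\rangle.$$

By lemma 1 and condition (9),

$$ES(u)\ge\frac2{25}\sum_{j=1}^N\frac{|\tilde u_j|^2}{g_j+\rho^2}\ge\frac1{25}\Big(\frac{\|u\|_\Gamma^2}{1+My}-2\Big).\tag{21}$$

By inequalities (12), $|S_j|\le1$. As a function of $\tilde u_j$ on the disc of radius $\rho$, $S_j$ vanishes at 0 and is Lipschitz with constant $\beta_j=C(|\tilde e_j|^2+\rho^2)^{-1/2}$. Inequality (14) gives

$$\sum_jES_j^2\le V:=\rho^2\sum_jE\beta_j^2\le C\log n\,\{1+n(y\wedge1)\}.$$

Apply Gaussian symmetrization and then, conditionally on the noise, the Sudakov–Fernique inequality. With independent $\zeta_j\sim CN(0,2)$,

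$$E\sup_u|S-ES|\le C\,E\sup_u\sum_j\beta_j\operatorname{Re}(\zeta_j\tilde u_j)=C\rho\,E\max_t\Big|\sum_j\beta_j\operatorname{Re}\{\zeta_j\exp(-\mathrm i\omega_jt)\}\Big|\le C\sqrt{V\log n}.$$

Talagrand's inequality for independent bounded summands (Klein and Rio, 2005) bounds the supremum by twice its mean plus $C(\sqrt{Vx}+x)$, except with probability $\exp(-x)$. So, except with probability $n^{-2}$,

$$\sup_u|S(u)-ES(u)|\le C\log n\,\{1+n(y\wedge1)\}^{1/2}.\tag{22}$$

The range of $u$ is non-random. We may therefore assume that inequality (22) holds at all $J$ stages.

Let $r_*=C_1\kappa^{-1}\tau\sqrt k\log n$, with $C_1$ large. Suppose that $r\ge r_*$ and $\|f^{(i)}-\theta\|\le r$. Then $\theta\in\mathcal C$, so the last iterate $f$ of the stage satisfies $S(u)\le1$ with $u=f-\theta$. We claim that $\|u\|\le r/4$.

If not, then $\|u\|_1^2\le8kr^2\le128k\|u\|^2$, and condition (10) applies. Also

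$$ny=8kr^2/\tau^2\ge8(C_1k\log n/\kappa)^2\ge1.\tag{23}$$

Inequalities (21) and (22) then give

$$\frac{\kappa ny}{128k(1+My)}\le C\log n\,\{n(y\wedge1)\}^{1/2}.$$

If $y\le1/M$, this implies $\sqrt{ny}\le Ck\log n/\kappa$, which contradicts inequality (23) when $C_1$ is large. If $y>1/M$, it implies $\kappa\sqrt n\le CkM\log n$, which contradicts the hypothesis when $c$ is small. This proves the claim.

Since $f^{(i+1)}$ is a nearest $k$-sparse vector to $f$, we obtain $\|f^{(i+1)}-\theta\|\le2\|u\|\le r/2$. By induction, $\|f^{(i)}-\theta\|\le2^{-i}r_0$ up to and including the first $i$ with $2^{-i}r_0<r_*$. This $i$ is at most $J$. At every stage, $\|f^{(i+1)}-f^{(i)}\|\le2\|f-f^{(i)}\|\le2r$. The remaining stages therefore move the estimate by at most $4r_*$, and $\|f^{(J)}-\theta\|\le5r_*$.

#### A.6.2. *Lower bound*

Let $g_j=1/\xi_j$ for $1\le j\le N$, with $M=n^{1/4}$ in lemma 4. Then $\mu\asymp n^{-1/4}\log^2n$ and

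$$E\{\xi\exp(\xi/2)\}=p(-\tfrac12)\le4\mu.$$

It follows that $\max_j\xi_j\le2\log n$ with probability tending to 1, and that $E\xi^m\le4\mu\,2^{m-1}(m-1)!$ for integers $m\ge1$. Apart from a negligible term from the real frequencies, $(\Gamma^{-1})_{0t}=(2/n)\sum_1^N\xi_j\cos(\omega_jt)$. By Bernstein's inequality,

$$\max_t|(\Gamma^{-1})_{0t}-\mu I[t=0]|=O_p\{(\mu\log n/n)^{1/2}+\log n/n\}=o_p(\mu n^{-1/4}).$$

Hence $\mu\tau^2\to1$ in probability and, uniformly in $u$,

$$\|u\|_\Gamma^2\ge\mu\|u\|^2-o_p(\mu n^{-1/4})\|u\|_1^2 .$$

Also $M/\tau^2$ is of order $\log^2n$. Conditions (9) and (10) therefore hold, so that $\Gamma\in\mathcal G$, with probability tending to 1.

Take $k$ disjoint blocks of $\lfloor n/k\rfloor$ time points, and consider signals with one spike of height $a$ in each block. The Gilbert–Varshamov bound gives at least $\exp(ck\log n)$ such signals with pairwise squared distances at least $ka^2$. By inequality (17), the law of $(\tilde Y_1,\dots,\tilde Y_N)$ under each of them has divergence at most $2\mu ka^2/\log M$ from its law under the zero signal.

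Choose $a^2=c'\mu^{-1}\log^2n$, with $c'$ sufficiently small. By Fano's inequality, under the uniform prior on these signals any estimator has squared error at least $ka^2/4$ with probability at least $\frac34$, for large $n$. Now restrict the prior to the event that $\Gamma\in\mathcal G$ and $|\mu\tau^2-1|\le\frac13$. All the signals have the same norm, so the last assertion also follows. □

### A.7. *Proof of Theorem 5*

#### A.7.1. *The oracle inequality*

Let $F$ be the spectral measure, of total mass $\sigma^2$, and put $W(\lambda)=\sum_tw_t\exp(-\mathrm i\lambda t)$. Then $|W|\le n$, and

$$|W(\lambda)|\le n\{\pi/(l|\lambda|)\}^q\le n\exp(-q)\qquad\text{for }\pi B/n\le|\lambda|\le\pi.\tag{24}$$

The covariances are

$$E(\tilde e_j\overline{\tilde e_{j'}})=n^{-1}\int W(\omega_j-\lambda)\overline{W(\omega_{j'}-\lambda)}\,\mathrm dF(\lambda),$$

and $E(\tilde e_j\tilde e_{j'})$ is obtained by replacing $j'$ with $-j'$. Condition (11) gives $g_j\ge n^{-A}\sigma^2/2$.

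Split the range $B\le j\le n/2-B$ into its $B$ residue classes modulo $B$. Within a class, inequality (24) bounds every $|E(\tilde e_j\tilde e_{j'})|$, and every $|E(\tilde e_j\overline{\tilde e_{j'}})|$ with $j\ne j'$, by

$$n\exp(-q)\sigma^2\le2n^{-4}(g_jg_{j'})^{1/2}.$$

The standardized real covariance matrix of the class is thus within $O(n^{-3})$ of the identity in Frobenius norm. By Pinsker's inequality, the law of the class is within $O(n^{-3})$ in total variation of that of independent $CN(0,g_j)$ variables.

So inequality (16), with $x=3\log n$, holds in all classes simultaneously with probability at least $1-1/n$. Add these $B$ inequalities. The omitted frequencies contribute $O(B)$ to $D$. The remainder of Section A.2.3 now applies, with penalty $B\operatorname{pen}$ and with $\mathcal E=2D(f-\theta)+CB\log^2n$. This proves part (a).

#### A.7.2. *Comparison with generalized least squares*

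Relabel time so that $I\subset\{0,\dots,m\}$, where $1\le m\le cn/\log^2n$. Let $u\neq0$, and let $a\ne0$ be any real vector supported on $I$. Put

$$P_a(z)=\sum_ta_tz^t,\qquad P(z)=P_a(z)\sum_tu_tz^{m-t},\qquad z_j=\exp(\mathrm i\omega_j).$$

Write $\|\cdot\|_{L^1}$ for the mean modulus on the unit circle. The polynomial $P$ has degree at most $d=2m$. Its coefficient of $z^m$ is $\langle a,u\rangle$, so $\|P\|_{L^1}\ge|\langle a,u\rangle|$.

For a polynomial $Q$ of degree at most $d$, Bernstein's inequality states that $\|Q'\|_{L^1}\le d\|Q\|_{L^1}$. Consequently, for large $n$,

$$\Big|\sum_j|Q(z_j)|-n\|Q\|_{L^1}\Big|\le2\pi d\|Q\|_{L^1}\le\tfrac13n\|Q\|_{L^1}.$$

Let $P^*(z)=\sum_{i\ge0}(2d)^{-i}|P^{(i)}(z)|$. Then $\sum_jP^*(z_j)\le\frac83n\|P\|_{L^1}$ and $\sum_j|P(z_j)|\ge\frac23n\|P\|_{L^1}$. Call $j$ *good* if $P^*(z_j)\le8|P(z_j)|$. It follows that

$$\sum_{\text{good}}|P(z_j)|\ge n|\langle a,u\rangle|/3.\tag{25}$$

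For good $j$, Taylor's formula gives

$$|P(z)-P(z_j)|\le8|P(z_j)|\{\exp(2d|z-z_j|)-1\}.$$

So $P$ has no zeros within distance $\log(9/8)/(2d)$ of $z_j$. By Jensen's formula on the disc of radius $\mathrm er$, it has at most $\min(d,\log8+2\mathrm edr)$ zeros within distance $r$. Integrating this count against $r^{-2}\mathrm dr$ shows that the zeros $\zeta$ of $P$ satisfy

$$\sum_\zeta|z_j-\zeta|^{-1}\le Cd\log d.$$

The zeros of $P_a$ are among those of $P$. Hence, if the constant $c$ in the theorem is sufficiently small,

$$|P_a(z)|/|P_a(z_j)|\ge1-C(B/n)d\log d\ge\tfrac12\qquad\text{for }|z-z_j|\le\pi B/n.$$

By inequality (24), at least half of $g_j=n^{-1}\int|W(\omega_j-\lambda)|^2\mathrm dF(\lambda)$ comes from $\lambda$ within $\pi B/n$ of $\omega_j$. Also $\sum_j|W(\omega_j-\lambda)|^2=n\|w\|^2\le n^2$. Therefore

$$\sum_{\text{good}}|P_a(z_j)|^2g_j\le8n\int|P_a\{\exp(\mathrm i\lambda)\}|^2\mathrm dF(\lambda)=8n\,a^{\mathrm T}\Gamma_Ia.$$

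Since $|P(z_j)|=\sqrt n\,|P_a(z_j)||\tilde u_j|$, the Cauchy–Schwarz inequality and inequality (25) yield

$$\sum_j|\tilde u_j|^2/g_j\ge\langle a,u\rangle^2/(72\,a^{\mathrm T}\Gamma_Ia).$$

Taking $a=\Gamma_I^{-1}u_I$ completes the proof. □
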